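# Minimax Limits for Latent Dual Networks When Units Are Sampled at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis, Kapetanios and Sarafidis (2026) estimate the average reinforcing and displacement intensities of a latent network from a panel containing every unit. We determine how far that requirement can be relaxed. Each of $N$ units is observed with known probability $p$ in a long Gaussian panel with independent shocks. Intensities may vary across units, and the absolute row and column sums of the network are at most $g<1$. With bounded degree, the minimax error for each intensity is of order $N^{-1/2}$ if $p>1/2$. If $p\le1/2$, the best rate exponent valid for all bounded degrees is exactly $p/\{2(1-p)\}$, however small $g$ is. The sum of the intensities, and hence the intensity of a single-signed network, has the lower root-$N$ threshold $g^2/(1+g^2)$. If the degree $k$ is a large multiple of $\log N$ and links are at most $g/k$ in size, the minimax error for each intensity is of order $1/\log N$ for every fixed $p<1$. The lower bounds hold for all estimators and all panel lengths.

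## 1. Introduction

Studies of spillovers seldom observe everyone who takes part in them. Listed firms compete with private ones, and surveyed households learn from unsurveyed neighbours. When the links are also latent, a path through an absent intermediary looks like a direct link.

We study this problem in the dual-network model of Juodis, Kapetanios and Sarafidis (2026), henceforth JKS:
$$y_{i,t}=\eta_i+\beta_ix_{i,t}+\sum_{j\ne i}\alpha_{i,j}y_{j,t}+\varepsilon_{i,t},\qquad i\le N,\ t\le T. \tag{1}$$
The positive entries of the unknown matrix $A=(\alpha_{i,j})$ form a reinforcing network, and the negative entries form a displacement network. The mean-group intensities and their net value are
$$\bar\rho_1=\frac1N\sum_{i,j}\max(\alpha_{i,j},0),\qquad \bar\rho_2=\frac1N\sum_{i,j}\min(\alpha_{i,j},0),\qquad \bar\rho_0=\bar\rho_1+\bar\rho_2 .$$

JKS select links one at a time by an instrumental-variable (IV) procedure called BOLMT. Under their conditions it recovers the network exactly and estimates $(\bar\rho_1,\bar\rho_2)$ at rate $(NT)^{-1/2}$ (their Theorems 3.1 and 3.4). The method works equation by equation, but each unit's links must lie inside the panel. Their application has 55 firms, which prompts the question of how much of a population must be observed.

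Network recovery from panels is also studied by Manresa (2016) and de Paula, Rasul and Souza (2025). Work on sampled networks uses data on some of the links or on their distribution (Chandrasekhar and Lewis, 2016; Boucher and Houndetoungan, 2025). Ata, Belloni and Candogan (2018) allow latent agents and estimate effects among the observed ones. Here no link is observed, and the target is an average over all units.

Let each unit be observed with probability $p$, and put $q=1-p$. For long Gaussian panels with independent shocks, and absolute row and column sums at most $g<1$, we obtain three results.

1. **Bounded degree.** Root-$N$ estimation of $\bar\rho_1$ and $\bar\rho_2$ is possible for every degree bound if $p>1/2$. Otherwise the best exponent valid for every degree bound is $p/(2q)$, which does not depend on $g$.
2. **One channel.** For $\bar\rho_0$, the root-$N$ threshold is $g^2/(1+g^2)$, with or without a degree bound.
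3. **Logarithmic degree.** With $k\asymp\log N$ links of size at most $g/k$, and a large enough constant, losing any fixed fraction of the units gives minimax error of order $1/\log N$ for $\bar\rho_1$ and $\bar\rho_2$.

For example, take $g=1/2$ and $p=1/4$. The net intensity is estimable at rate $N^{-1/2}$, while the best exponent for its two components across bounded degrees is $1/6$.

The difference comes from the split by sign. A path through $n$ intermediaries has weight below $g^n$, which limits the harm it can do to $\bar\rho_0$. Whether a link is negative, however, can depend jointly on $k$ parallel paths. This hides $kn$ intermediaries at the same exponential cost.

The matching upper bound for bounded degree uses a variant of BOLMT, extrapolated from subsamples to full coverage. Selecting one link at a time is what makes the variance of the extrapolation controllable.

Several tools are borrowed. The extrapolation descends from Good and Toulmin (1956). The elbow at $1/2$ and the exponent $p/(2q)$ were found for population recovery by Polyanskiy, Suresh and Wu (2017), and for counting distinct elements by Polyanskiy and Wu (2019). We use their complex-analytic approach and extremal function. Klusowski and Wu (2018) combine a vertex ordering with such extrapolation, and use long cycles for lower bounds, when sampled edges are observed. Our treatment of $|x|$ follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The new ingredients are the least favourable networks and the analysis of step-wise IV selection under sampling, which allows feedback and connected networks.

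Section 2 defines the estimators, Section 3 states the main results, and Section 4 gives extensions and limitations. All proofs are in Appendix A.

## 2. Model and estimation

### 2.1 Network representation

Let $V=\{1,\dots,N\}$, let $S\subseteq V$ be the observed set, and put $B=\operatorname{diag}(\beta_i)$. Under the assumptions below, the covariance of $y_{i,t}$ and $x_{j,t}$ is entry $(i,j)$ of $\Pi=(I-A)^{-1}B$. Let $\hat\Pi$ be the matrix of sample covariances. Only $\hat\Pi_{S,S}$ is observed.

For $i\notin H$, the IV regression of $y_i$ on $(y_j)_{j\in H}$ with instruments $(x_j)_{j\in H}$ gives
$$\hat a_i(H)=\hat\Pi_{i,H}\hat\Pi_{H,H}^{-1}.$$
We pad this vector with zeros outside $H$, and write $a_i(H)$ for its population value. The screening score of a candidate $j\notin H\cup\{i\}$ is
$$t_{i,j}(H)=|\hat a_{i,j}(H\cup\{j\})|.$$

### 2.2 The screening algorithm

Given a degree bound $k$, put
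$$c_0=\frac{1-g}{2k},\qquad m=\Big\lfloor\frac{6k^2}{(1-g)^2}\Big\rfloor+1,\qquad \epsilon_T=C_0\sqrt{\frac{\log N}{T}},\qquad \tau=32m\epsilon_T,$$
where $C_0$ is a large constant depending on $g$. Let $\Sigma_1(a)$ and $\Sigma_2(a)$ be the sums of the positive and of the negative entries of a vector $a$.

**Algorithm 1** (channel $\ell\in\{1,2\}$, equation $i$, available units $U\ni i$). Start from $H_0=\varnothing$. For $s=1,\dots,m$:

1. Let $u_s$ maximise $t_{i,j}(H_{s-1})$ over $j\in U\setminus(H_{s-1}\cup\{i\})$, with ties going to the smallest label. Call the maximum $t_s$.
2. Stop if there is no candidate or if $t_s\le\tau$. Otherwise set $H_s=H_{s-1}\cup\{u_s\}$.
3. Let $d_s$ be $\Sigma_\ell(\hat a_i(H_s))-\Sigma_\ell(\hat a_i(H_{s-1}))$, clipped at $\pm7c_0^{-1}\min(t_1,\dots,t_s)$.

The output is $f_i(U)=\sum_sd_s$.

This differs from BOLMT in ranking by coefficient size, capping the number of stages, and clipping the increments. For $\ell=1,2$ define $F_\ell(U)=N^{-1}\sum_{i\in U}f_i(U)$. For the net intensity no selection is needed, and we use
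$$F_0(U)=\frac1N\sum_{i,j\in U,\ i\ne j}\hat a_{i,j}(U\setminus\{i\}).$$

### 2.3 Extrapolation to full coverage

For a statistic $F$, define the polynomial
$$\hat\Phi(z)=\sum_{U\subseteq S}(z/p)^{|U|}(1-z/p)^{|S\setminus U|}F(U). \tag{2}$$
For $0\le z\le p$, it averages $F$ over subsamples with coverage $z$. Full coverage corresponds to $z=1$.

Choose $\gamma>0$ with $\gamma\ne1$ and $\gamma^2q<1$. If $\gamma^2q\le p$, set $\mathcal X_\gamma F=\hat\Phi(1)$. Otherwise put
$$\zeta(z)=\Big(\frac{\gamma z}{1-\gamma^2+\gamma^2z}\Big)^{\pm1},\qquad r^2=\Big(\frac{p}{1-\gamma^2q}\Big)^{\pm1},\qquad \psi(\gamma)=\frac{\log\gamma}{\log\{p/(1-\gamma^2q)\}},$$
with the upper sign if $\gamma<1$ and the lower sign if $\gamma>1$. Then $\mathcal X_\gamma F$ is the sum of the first $\lceil\log N/\log r^{-2}\rceil$ terms of the Taylor series of $\hat\Phi\circ\zeta^{-1}$ at $0$, evaluated at $\zeta(1)$.

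We estimate $\bar\rho_\ell$ by $\mathcal X_\gamma F_\ell$, truncated to $[-1,1]$. The estimate is zero if a required inverse does not exist.

## 3. Theoretical Results

### 3.1 Assumptions

**Assumption 1.** $A$ has zero diagonal, and its absolute row and column sums are at most a known $g\in(0,1)$.

**Assumption 2.** The variables $x_{i,t}\sim\mathcal N(0,1)$ and $\varepsilon_{i,t}\sim\mathcal N(0,\sigma_i^2)$ are all independent. The parameters $\eta_i,\beta_i,\sigma_i$ are unknown, with $1/2\le|\beta_i|\le2$ and $1/2\le\sigma_i^2\le2/(1-g^2)$.

**Assumption 3.** Units enter $S$ independently of each other and of the panel, with known probability $p\in(0,1)$. The researcher knows $N$ and observes $S$ and $(y_{i,t},x_{i,t})$ for $i\in S$, $t\le T$.

Let $\mathcal A_k$ contain the matrices satisfying Assumption 1 with at most $k$ nonzero entries in each row and column. Let $\mathcal A_k^+$ contain the non-negative ones. The minimax error over a class $\mathcal A$ is
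$$R_\ell(\mathcal A)=\inf_{\hat\rho}\ \sup_{A\in\mathcal A,\ \eta,\beta,\sigma}\{\mathrm E(\hat\rho-\bar\rho_\ell)^2\}^{1/2}.$$
Unless stated otherwise, $p$, $g$ and $k$ are fixed. Bounds hold for all sufficiently large $N$, with constants that do not depend on $N$ or $T$.

### 3.2 Reinforcing and Displacement Intensities

**Theorem 3.1.** Let Assumptions 1–3 hold and let $\ell\in\{1,2\}$.

(i) If $p>1/2$ and $T\ge N\log N$, then $R_\ell(\mathcal A_k)\asymp N^{-1/2}$ for every $k\ge1$.

(ii) If $p\le1/2$, $\kappa<p/(2q)$ and $T\ge N\log N$, then $R_\ell(\mathcal A_k)\le CN^{-\kappa}$ for every $k\ge1$.

(iii) If $p\le1/2$ and $\kappa>p/(2q)$, there is $k_0=k_0(p,g,\kappa)$ such that $R_\ell(\mathcal A_k)\ge N^{-\kappa}$ for all $k\ge k_0$ and all $T$.

(iv) If $k\ge2$ and $p<g^{2/k}/(1+g^{2/k})$, there is $\kappa<1/2$ such that $R_\ell(\mathcal A_k)\ge N^{-\kappa}$ for all $T$.

Parts (i)–(iii) identify $\min\{1/2,\,p/(2q)\}$ as the optimal exponent over bounded degrees. Part (iv) shows that small degrees already matter. With $k=4$ and $g=1/2$, root-$N$ estimation is impossible below 41% coverage.

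**Remark 3.1.** The loss is caused by the missing units. With a complete panel, Algorithm 1 has error $O_p(\sqrt{\log N/T})$ on the same class (Lemma A.3). Moreover, every link in the networks of Lemma A.7 exceeds $N^{-\kappa}$ in size, with $\kappa<1/2$. The minimum-signal condition of JKS, their Assumption 6(i), therefore holds there once $T\ge N$.

### 3.3 The Net Intensity

**Theorem 3.2.** Let Assumptions 1–3 hold, let $\mathcal A_1^+\subseteq\mathcal A\subseteq\mathcal A_N$, and put $p_*=g^2/(1+g^2)$.

(i) If $p>p_*$ and $T\ge N^3\log N$, then $R_0(\mathcal A)\asymp N^{-1/2}$.

(ii) If $p\le p_*$, $\kappa<\psi(g)$ and $T\ge N^3\log N$, then $R_0(\mathcal A)\le CN^{-\kappa}$.

(iii) If $p<p_*$, there is $\kappa<1/2$ such that $R_0(\mathcal A)\ge N^{-\kappa}$ for all $T$.

In a non-negative network $\bar\rho_0=\bar\rho_1$, so the theorem covers the conventional single-network model. Since
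$$\log\{1+(1-g^2)q/p\}<2\log(1/g)\,q/p,$$
we have $\psi(g)>p/(2q)$. Hence, for every $p<1/2$ and all large $k$, separating the two channels costs a power of $N$.

## 4. Extensions and discussions

### 4.1 Growing Degree

Let $\mathcal A_k^\circ$ contain the matrices in $\mathcal A_k$ with all $|\alpha_{i,j}|\le g/k$.

**Theorem 4.1.** Let Assumptions 1–3 hold, and let $k=\lceil C_*\log N\rceil$ for a fixed $C_*\ge8/q^2$. If $T\ge N^3\log N$, then
$$R_\ell(\mathcal A_k^\circ)\asymp1/\log N,\qquad\ell=1,2.$$
The lower bound holds for every $T$.

Thus the degree bound in Theorem 3.1(i) cannot be dropped for any $p<1$. For $p>p_*$, the net intensity remains root-$N$ estimable on the same class.

### 4.2 Common Intensities

Assumption 10 of JKS requires all active rows of a channel to share one intensity. This does not rescue polynomially small samples.

**Proposition 4.1.** Let Assumptions 1–3 hold with $p=N^{-a}$, $0<a<1$, and let $k=2\lfloor1/a\rfloor+1$. Over the matrices in $\mathcal A_k$ with common intensities, $R_1$ and $R_2$ are bounded away from zero, uniformly in $T$.

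The networks in the proof have components of bounded size and link strengths that do not depend on $N$.

### 4.3 Scope of the Theory

The lower bounds persist in any model containing ours. The upper bounds are proved only under Assumptions 1–3, and neither their constants nor their conditions on $T$ are optimised.

The three theorems concern averages of row-specific intensities, which are the targets in Theorem 3.4 of JKS. We do not claim their lower bounds under common intensities. In Lemma A.7 a unit may have order $\log N$ indirect links, whereas JKS assume boundedly many proxy links. Our upper bounds do not use that assumption.

Two questions remain open. For a given $k\ge2$, we locate the root-$N$ threshold only within $[g^{2/k}/(1+g^{2/k}),\,1/2]$, an interval of length $O(1/k)$. We also do not determine the exact exponent for $\bar\rho_0$ below $p_*$.

## 5. Concluding Remarks

In the model studied here, additional periods cannot replace missing units. Weak interactions reduce the coverage needed for a net effect. They do not reduce the coverage needed to separate reinforcement from displacement at the root-$N$ rate across bounded-degree networks, where the threshold is one half.

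## Appendix A: Proofs

We write $|\cdot|_1$ for the $\ell_1$ norm of a vector, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Put $\bar G=(I-|A|)^{-1}$, with $|A|$ taken entrywise. Its row and column sums are at most $1/(1-g)$.

The outcomes are Gaussian with bounded variances. For $T\ge N$ and large $C_0$, Bernstein's inequality and a union bound show that
$$\mathcal E=\Big\{\max_{i,j}|\hat\Pi_{i,j}-\Pi_{i,j}|\le\epsilon_T\Big\}$$
has probability at least $1-N^{-2}$. Its complement adds at most $4N^{-2}$ to the mean squared error of a truncated estimator. In the upper bounds we therefore condition on a full panel in $\mathcal E$, so that only $S$ is random.

### A.1 Walk representation

Given a matrix $D$, a walk $\omega=(v_0,\dots,v_n)$ has length $|\omega|=n$ and weight $w(\omega)=\prod_sD_{v_{s-1},v_s}$.

**Lemma A.1.** Let $\|D\|_\infty<1$, $G=(I-D)^{-1}$ and $H\ne\varnothing$. For $u\in H$, let $L_{v,u}$ be the total weight of the walks of positive length from $v$ to $u$ with no interior vertex in $H$. Then $\sum_u|L_{v,u}|\le1$, the matrix $G_{H,H}$ is invertible, and
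$$\|G_{H,H}^{-1}\|_\infty\le2,\qquad G_{i,H}G_{H,H}^{-1}=L_{i,H}\quad(i\notin H).$$

*Proof.* The absolute weights of these walks are probabilities of disjoint events for the substochastic chain $|D|$. This gives the first claim. Splitting each walk at its first visit to $H$ after time zero gives
$$G_{v,h}=\mathbf 1\{v=h\}+\sum_{u\in H}L_{v,u}G_{u,h},\qquad h\in H.$$
Taking $v\in H$ shows that $G_{H,H}^{-1}=I-L_{H,H}$. Taking $v=i$ gives the last claim. ∎

Since $B$ cancels, $a_i(H)=L_{i,H}$ with $D=A$.

### A.2 Extrapolation

**Lemma A.2.** Let $\gamma$ be as in Section 2.3. Suppose that
$$F(U)=\frac1N\sum_\omega d_\omega\mathbf 1\{P_\omega\subseteq U,\ Q_\omega\cap U=\varnothing\},\qquad \max_v\sum_{\omega:\,v\in P_\omega\cup Q_\omega}|d_\omega|\gamma^{-|Q_\omega|}\le K, \tag{3}$$
where the sum is countable, $P_\omega\cap Q_\omega=\varnothing$, and $1\le|P_\omega|\le m_0$. Then $\|\mathcal X_\gamma F-F(V)\|_2$ is at most $CKN^{-1/2}$ if $\gamma^2q\le p$, and at most $CKN^{-\psi(\gamma)}$ otherwise. Here $C=C(p,\gamma,m_0)$.

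*Proof.* Let $\xi_v=\mathbf 1\{v\in S\}$. The weights in (2) factor over units, so
$$\hat\Phi(z)=\frac1N\sum_\omega d_\omega\prod_{u\in P_\omega}\frac{z\xi_u}{p}\prod_{v\in Q_\omega}\Big(1-\frac{z\xi_v}{p}\Big).$$
Its mean is $\Phi(z)=N^{-1}\sum_\omega d_\omega z^{|P_\omega|}(1-z)^{|Q_\omega|}$. Hence $\Phi(1)=F(V)$, and
$$|\Phi(z)|\le CK\quad\text{if }\gamma|1-z|\le1. \tag{4}$$

Put $\Lambda(z)=\mathrm E|1-z\xi_v/p|^2=1-2\operatorname{Re}z+|z|^2/p$. If $\gamma^2\Lambda(z)\le1$, the product attached to $\omega$ has $L^2$ norm at most $C\gamma^{-|Q_\omega|}$. Let $\mathrm E_v$ integrate out $\xi_v$. The operator $I-\mathrm E_v$ is an $L^2$ contraction that removes every term not involving $v$. By the Efron–Stein inequality and (3),
$$\|\hat\Phi(z)-\Phi(z)\|_2^2\le\sum_v\|(I-\mathrm E_v)\hat\Phi(z)\|_2^2\le\frac{CK^2}{N}\quad\text{if }\gamma^2\Lambda(z)\le1. \tag{5}$$
As $\Lambda(1)=q/p$, this proves the first case.

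For the second case, direct expansion gives
$$|1-\gamma^2+\gamma^2z|^2-\frac{1-\gamma^2q}{p}\,|\gamma z|^2=(1-\gamma^2)\{1-\gamma^2\Lambda(z)\}.$$
So the Möbius map $\zeta$ takes the disc in (5) onto $\{|\zeta|\le r\}$. The same identity with $p=1$ shows that it takes the disc in (4) onto the closed unit disc. Let $\lambda=\zeta(1)=\gamma^{\pm1}$. The point $1$ is interior to the disc in (4) and outside the disc in (5), so $r<\lambda<1$.

Let $c_n$ and $\hat c_n$ be the Taylor coefficients of $\Phi\circ\zeta^{-1}$ and $\hat\Phi\circ\zeta^{-1}$. Cauchy's formula gives $|c_n|\le CK$ and $\|\hat c_n-c_n\|_2\le CKN^{-1/2}r^{-n}$. Keeping $d$ terms therefore gives error at most
$$CK\{N^{-1/2}(\lambda/r)^d+\lambda^d\}.$$
For the chosen $d$, we have $r^{-d}\le C\sqrt N$ and $\lambda^d\le N^{-\psi(\gamma)}$. ∎

### A.3 Screening lemmas

**Lemma A.3.** Let $A\in\mathcal A_k$, $T\ge N\log N$ and $\ell\in\{1,2\}$. On $\mathcal E$, $|F_\ell(V)-\bar\rho_\ell|\le4\tau/c_0$.

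*Proof.* Fix $i$. Let $\alpha_i$ be row $i$ of $A$, and let $J(H)$ be the part of its support outside $H$. Put $e(H)=\sum_{v\in J(H)}|\alpha_{i,v}|$ and $\theta_u(H)=a_{i,u}(H\cup\{u\})$.

*Estimation error.* Let $|H|\le m$ and $E=\hat\Pi-\Pi$. Lemma A.1 gives $\|\Pi_{H,H}^{-1}\|_\infty\le4$ and $|a_i(H)|_1\le1$. For large $N$, $8m\epsilon_T\le1$, so $\hat\Pi_{H,H}$ is invertible. From $(\hat a_i-a_i)\Pi_{H,H}=E_{i,H}-\hat a_iE_{H,H}$ we get $|\hat a_i-a_i|_1\le4m\epsilon_T(2+|\hat a_i-a_i|_1)$. Hence
$$|\hat a_i(H)-a_i(H)|_1\le\tau/2. \tag{6}$$

*Population bounds.* Splitting the walks of Lemma A.1 at their first step gives
$$|a_i(H)-\alpha_i|_1\le2e(H),\qquad|\theta_u(H)|\le b_u(H):=\sum_{v\in J(H)}|\alpha_{i,v}|\bar G_{v,u}\le\bar G_{i,u}. \tag{7}$$
Also $\sum_ub_u(H)\le e(H)/(1-g)$.

Now let $G=(I-A_{H^c,H^c})^{-1}$ and $J=J(H)\ne\varnothing$. Lemma A.1, applied to $A_{H^c,H^c}$, gives $G_{i,u}=\theta_u(H)G_{u,u}$ and $\|G_{J,J}^{-1}\|_\infty\le2$. Since $G_{i,J}=\alpha_{i,J}G_{J,J}$, we have $e(H)\le2|G_{i,J}|_1$. As $|G_{u,u}|\le1/(1-g)$ and $|J|\le k$,
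$$\max_u|\theta_u(H)|\ge c_0e(H). \tag{8}$$

*The run on $U=V$.* If $u_s$ is accepted, (6)–(8) give
$$c_0e(H_{s-1})\le\tfrac32t_s,\qquad b_{u_s}(H_{s-1})\ge\tfrac12t_s\ge\tfrac13c_0e(H_{s-1}).$$
In particular $J(H_{s-1})\ne\varnothing$. Both $b$ and $e$ depend only on $J$, so each value of $J$ lasts for at most $3/\{c_0(1-g)\}$ accepted stages. There are at most $k$ nonempty values along the run. Thus fewer than $m$ stages are accepted.

At the final set $H$, all remaining scores are therefore at most $\tau$. By (6) and (8), $e(H)\le3\tau/(2c_0)$. By (6) and (7), $|\hat a_i(H)-\alpha_i|_1\le4\tau/c_0$.

Finally, for $s'\le s$, the unclipped increment at stage $s$ has size at most $4e(H_{s'-1})+\tau\le7t_{s'}/c_0$. No clipping occurs, so $f_i(V)=\Sigma_\ell(\hat a_i(H))$. Averaging over $i$ completes the proof. ∎

**Lemma A.4.** Under the conditions of Lemma A.3, on $\mathcal E$, $F_\ell$ satisfies (3) for every $\gamma>1$, with $m_0=m+1$ and $K=K(k,g,\gamma)$.

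*Proof.* Fix $i$ and a sequence $\omega=(u_1,\dots,u_s)$ of distinct units other than $i$, with $1\le s\le m$. Define $H_n$, $t_n$ and $d_\omega=d_s$ along it as in Algorithm 1. Put $P_\omega=\{i,u_1,\dots,u_s\}$. Let $Q_\omega$ contain every unit of $V$ that, for some $n\le s$, is a candidate given $H_{n-1}$ and outranks $u_n$.

Call $\omega$ feasible if all $t_n>\tau$ and $P_\omega\cap Q_\omega=\varnothing$. The run on $U$ begins with $\omega$ exactly when $\omega$ is feasible, $P_\omega\subseteq U$ and $Q_\omega\cap U=\varnothing$. Summing over $i$ and feasible $\omega$ gives the representation in (3).

Given $u_1,\dots,u_{n-1}$, a feasible $u_n$ lies outside the current $P\cup Q$. Its rank among the units outside that set is one more than the number of units it adds to $Q$. So these numbers of added units determine $\omega$, and for each $i$,
$$\sum_{\omega\text{ feasible}}\gamma^{-|Q_\omega|}\le\sum_{s=1}^m(1-1/\gamma)^{-s}=:K'.$$

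If $v\in P_\omega\cup Q_\omega$ and $v\ne i$, then $t_{i,v}(H_{n-1})\ge t_n>\tau$ for some $n\le s$. By (6) and (7), $t_n\le2\bar G_{i,v}$. For $v=i$, we have $t_1\le2\le2\bar G_{i,i}$. In both cases clipping gives $|d_\omega|\le14\bar G_{i,v}/c_0$. Summing over $i$ proves (3) with $K=14K'/\{c_0(1-g)\}$. ∎

**Lemma A.5.** Let $T\ge N^3\log N$ and $g<\gamma<1$. Let $\varphi(x)=\sum_{n\ge1}\varphi_nx^n$ be entire, with real coefficients, and 2-Lipschitz on $\mathbb R$. Put
$$F(U)=\frac1N\sum_{i,j\in U,\ i\ne j}\varphi\big(\hat a_{i,j}(U\setminus\{i\})\big).$$
On $\mathcal E$, $|F(V)-N^{-1}\sum_{i,j}\varphi(\alpha_{i,j})|\le CN^{-1/2}$. Moreover, (3) holds with $m_0=2$ and
$$K=C\sum_nn|\varphi_n|M_0^{n-1},\qquad M_0=C\Big(\max_{i,j}|\alpha_{i,j}|+N^{-1/2}\Big).$$
The constants do not depend on $\varphi$.

*Proof.* The absolute row and column sums of $\hat\Pi-\Pi$ are $O(N^{-1/2})$, and those of $\Pi^{-1}$ are at most 4. So $D=I-B\hat\Pi^{-1}$ exists, and the absolute row and column sums of $D-A$ are $O(N^{-1/2})$. Those of $D$ are thus at most a fixed $g_1\in(g,\gamma)$.

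Since $\hat\Pi=(I-D)^{-1}B$, Lemma A.1 applies to the sample coefficients. For $i,j\in U$,
$$\hat a_{i,j}(U\setminus\{i\})=\sum_{\omega\in\Omega_{i,j}}w(\omega)\mathbf 1\{Q_\omega\cap U=\varnothing\}.$$
Here $\Omega_{i,j}$ contains the walks from $i$ that end at their first visit to $j$, and $Q_\omega$ is the set of vertices of $\omega$ other than $i$ and $j$. At $U=V$ this sum is $D_{i,j}/(1-D_{i,i})$, which gives the first claim.

The walks of length $n$ through a given vertex have total absolute weight at most $(n+1)g_1^n$. Those from $i$ to $j$ have total absolute weight at most $g_1^{n-1}\max_{u,v}|D_{u,v}|$. Hence
$$\sum_{\omega\ni v}|w(\omega)|\gamma^{-|\omega|}\le C,\qquad\sum_{\omega\in\Omega_{i,j}}|w(\omega)|\gamma^{-|\omega|}\le M_0.$$
Expand the $n$th power of $\hat a_{i,j}$ over $n$-tuples of walks. Take $P=\{i,j\}$ and let $Q$ be the union of the sets $Q_\omega$, so that $|Q|$ is at most the total length. A tuple involving $v$ has at least one walk through $v$. These tuples contribute at most $Cn|\varphi_n|M_0^{n-1}$ to (3). ∎

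### A.4 Least favourable networks

**Lemma A.6.** Suppose two priors give laws of the data within total variation $1/4$. Suppose the prior means of $\bar\rho_\ell$ differ by $\Delta>0$, and its prior standard deviations are at most $\Delta/20$. Then $R_\ell\ge\Delta/8$.

*Proof.* This is the standard two-prior argument. Under one of the priors, any estimator is at least $\Delta/2$ from the prior mean with probability at least $3/8$. By Chebyshev's inequality, it is then at least $\Delta/4$ from $\bar\rho_\ell$ with probability at least $3/8-1/25>1/4$. ∎

A *block* consists of an integer $L$, a law $\mu$ for a random set $J\subseteq\{1,\dots,L\}$, and a function $h$ with
$$|h|\le1,\qquad\mathrm Eh(J)=0,\qquad\delta:=\mu(\varnothing)h(\varnothing)>0.$$
Let $O$ retain each element of $J$ independently with probability $p$, and put $\chi=\mathrm E[\{\mathrm E(h(J)\mid O)\}^2]$.

The quantity $\chi$ is a sum of terms $x^2/y$, where $x$ and $y$ are point masses of the thinned measures $\mu h$ and $\mu$, with $0/0=0$. The map $x^2/y$ is Lipschitz on $\{|x|\le y\}$. So $\chi$ is continuous under $\ell_1$ perturbations of these measures.

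**Lemma A.7.** Suppose a block satisfies $g^{L/k}\delta>\chi^\kappa$, with $0<\kappa<1/2$. If $k\ge2$, then $R_\ell(\mathcal A_k)\ge N^{-\kappa}$ for $\ell=1,2$ and all $T$. If $k=L=1$, then $R_0(\mathcal A_1^+)\ge N^{-\kappa}$ for all $T$.

*Proof.* Choose $\bar\chi\in(\chi,1)$ and $\kappa'\in(0,\kappa)$ with $g^{L/k}\delta\ge\bar\chi^{\kappa'}$. Put $b=\lceil\log N/\{k\log(1/\bar\chi)\}\rceil$ and $n=bL$.

*Construction.* A component has a head $i$, a tail $j$, and $k$ chains of $n$ slots. Each position has its own shock $e=x+\varepsilon$, a sum of independent standard normals drawn afresh each period. Define
$$Y_j=e_j,\qquad Y_{c,n}=s_c\tfrac gkY_j+e_{c,n},\qquad Y_{c,u}=gY_{c,u+1}+e_{c,u}\ \ (u<n),\qquad Y_i=\tfrac gk\sum_cY_{c,1}+e_i.$$
All $s_c=1$, except that $s_1=-1$ when $k\ge2$.

Each slot has its own pool of $n_0$ units, one of which is chosen uniformly as its occupant. A slot is either active or inactive. The head, the tail and the occupants of active slots take the covariate and outcome of their positions. Every other unit is isolated, with its own independent pair $(x,x+\varepsilon)$.

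Substituting out the inactive slots gives model (1) with $\beta\equiv1$ and $A\in\mathcal A_k$. Indeed, the head has one link for each chain with an active slot, and can link to the tail only if some chain has none. The same count holds for the tail's column.

The shock of an inactive slot enters only one disturbance, that of the nearest preceding active occupant or the head. So the disturbances are independent of each other and of all units' covariates. Their variances lie in $[1,(1+g^2)/(1-g^2)]$, and Assumption 2 holds.

Use $M=\lfloor N/(2+knn_0)\rfloor\asymp N/\log N$ components, and leave the remaining units isolated. Divide each chain into $b$ blocks. Under prior $P_0$, the active sets of the blocks are independent with law $\mu$. Under $P_1$, the components are independent, each with density $1+W$ relative to $P_0$. Here $W$ is the product of $h$ over the $bk$ blocks of the component.

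*Indistinguishability.* The *record* of a block lists the sampled members of its pools, the set $O$ of active slots whose occupants are sampled, and the labels of those occupants. Given $S$ and the records, the law of the observed panel does not depend on the rest of the configuration, for any $T$. It therefore suffices to compare the records.

Condition on $S$, and let $\hat p_u$ be the sampled fraction of pool $u$. Active slots enter $O$ independently with probabilities $\hat p_u$. Given $O$, the labels are uniform over the sampled pool members and carry no further information on $J$. As $n_0\to\infty$, $\hat p_u\to p$ in probability. By continuity and bounded convergence, we can fix $n_0$, independently of $N$, so that
$$\mathrm E_0[\{\mathrm E_0(h\mid\text{record})\}^2]\le\bar\chi.$$

The likelihood ratio for the records of one component is $1+\prod\mathrm E_0(h\mid\text{record})$. Its $\chi^2$ divergence is at most $\bar\chi^{bk}\le1/N$. The total divergence is at most $(1+1/N)^M-1\to0$.

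*Separation for $k\ge2$.* A function $\Theta$ of one component changes in mean by $\mathrm E_0[\Theta W]$. This vanishes if $\Theta$ does not depend on some block. Every link other than $(i,j)$ is determined by a single chain, so only $\alpha_{i,j}$ matters.

Let $I_c$ indicate that chain $c$ has no active slot, and put $w=g^{n+1}/k^2$. Then
$$\alpha_{i,j}=w(-I_1+I_2+\dots+I_k),\qquad\min(\alpha_{i,j},0)=-wI_1\prod_{c\ge2}(1-I_c).$$
Hence $\mathrm E_0[\alpha_{i,j}W]=0$ and $|\mathrm E_0[\min(\alpha_{i,j},0)W]|=w\delta^{bk}$. The means of both signed totals therefore move by $w\delta^{bk}$ in absolute value.

*Separation for $k=L=1$.* Let $\iota_u$ indicate that slot $u$ is active, with $\iota_0=\iota_{n+1}=1$. The total link weight is
$$\Theta=\sum_{0\le u<v\le n+1}g^{v-u}\iota_u\iota_v\prod_{u<s<v}(1-\iota_s).$$
Only the terms with $(u,v)\in\{0,1\}\times\{n,n+1\}$ involve every slot. For one slot, $\mathrm E[(1-\iota)h]=\delta=-\mathrm E[\iota h]$. Thus $\mathrm E_0[\Theta W]=\delta^ng^{n-1}(1-g)^2$.

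*Conclusion.* In both cases the prior means of the target differ by
$$\Delta\ge c\,(g^{L/k}\delta)^{bk}/\log N\ge c'N^{-\kappa'}/\log N.$$
Each component has total absolute weight $O(\log N)$, so the prior standard deviations are $O(\sqrt{\log N/N})=o(\Delta)$. Lemma A.6 proves the result. Every link has size at least $g^{n+1}/k^2\ge cN^{-\kappa'}$, as used in Remark 3.1. ∎

**Lemma A.8.** (i) If $g^{2/k}q>p$, some block with $L=1$ satisfies $g^{1/k}\delta>\chi^\kappa$ for some $\kappa\in(0,1/2)$.

(ii) If $\kappa>p/(2q)$, some block satisfies $\delta>\chi^\kappa$.

*Proof.* (i) For $a\in[1/2,1)$, take $\mu(\{1\})=a$, $h(\varnothing)=1$ and $h(\{1\})=-(1-a)/a$. Then $\delta=1-a$ and $\chi=\delta^2p/\{a(1-ap)\}$. As $a\to1$, $g^{2/k}\delta^2/\chi\to g^{2/k}q/p>1$. So $g^{1/k}\delta>\chi^{1/2}$ for some $a$. The exponent can then be lowered slightly.

(ii) Following Polyanskiy, Suresh and Wu (2017), take $s>0$ and
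$$\Psi(z)=(1-z)^2\exp\Big(-s\,\frac{1+z}{1-z}\Big)=\sum_{j\ge0}\nu_jz^j,\qquad|z|<1.$$
Let $\tilde\nu_j$ be the coefficients of $\Psi(q+pz)$. At the point $q+pz$, the fraction in the exponent equals $2/\{p(1-z)\}-1$, whose real part is at least $q/p$. So the derivative of $z\Psi(q+pz)$ is bounded by $(8+2s)e^{-sq/p}$. By Parseval's identity,
$$\sum_j(j+1)^2\tilde\nu_j^2\le(8+2s)^2e^{-2sq/p}. \tag{9}$$
The case $p=1$ and Cauchy–Schwarz give $\sum_j|\nu_j|\le Z:=16+4s$. Hence $\tilde\nu$ is the binomial thinning of $\nu$. Also $\sum_j\nu_j=\Psi(1-)=0$ and $\nu_0=e^{-s}$.

Let $\mu_j^0=1/\{(j+1)(j+2)\}=\int_0^1(1-u)u^j\,du$. Thinning changes a geometric parameter $u$ into $v=pu/(1-qu)$, and $du/dv\ge p$. So the thinned version of $\mu^0$ is at least $p\mu_j^0\ge p/\{2(j+1)^2\}$.

Choose a probability law $\mu\ge|\nu|/(2Z)+\mu^0/2$ on the non-negative integers, and put $h=\nu/(2Z\mu)$. Define $\delta$ and $\chi$ for counts as for sets. By (9),
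$$\delta=\frac{e^{-s}}{2Z},\qquad\chi\le\frac{e^{-2sq/p}}{4p}.$$
Thus $\delta>\chi^\kappa$ for large $s$.

Now move the mass of $\mu$ and $\mu h$ above $L$ to the point $L$. By continuity, the strict inequality survives for large $L$. Given a count $j$, let $J$ be a uniform $j$-subset of $\{1,\dots,L\}$. Given $|O|$, the set $O$ is uniform and independent of $|J|$, so this step leaves $\chi$ unchanged. ∎

### A.5 Proofs of the Main Theorems

**Proof of Theorem 3.1.** Split the units into $\lfloor N/2\rfloor$ pairs. Independently give each pair one link with probability $1/2$, of weight $g$ (or $-g$ if $\ell=2$). The links of wholly unobserved pairs are independent of the data. The expected posterior variance therefore gives
$$R_\ell^2\ge g^2q^2\lfloor N/2\rfloor/(4N^2). \tag{10}$$

For the upper bounds, combine Lemmas A.2–A.4, noting that $\tau=O(N^{-1/2})$. In (i), take $\gamma^2=p/q>1$. In (ii), take $\gamma>1$ close to 1, since $\psi(\gamma)\to p/(2q)$ as $\gamma\to1$.

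For $p=1/2$, part (iii) follows from (10). For $p<1/2$, we may assume $\kappa<1/2$. The block of Lemma A.8(ii) satisfies $g^{L/k}\delta>\chi^\kappa$ for all large $k$, and Lemma A.7 applies. Part (iv) follows from Lemmas A.7 and A.8(i). ∎

**Proof of Theorem 3.2.** Apply Lemma A.5 with $\varphi(x)=x$, and then Lemma A.2. If $p>p_*$, choose $\gamma\in(g,1)$ with $\gamma^2q\le p$. Otherwise choose $\gamma>g$ close to $g$. The bound (10) also holds for $R_0(\mathcal A_1^+)$. Part (iii) follows from Lemmas A.7 and A.8(i) with $k=1$. ∎

**Proof of Theorem 4.1.** Both bounds use the identity
$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos tx}{t^2}\,dt. \tag{11}$$

*Upper bound.* Let $\varphi(x)$ be the right side of (11) with the integral stopped at $t_*$. Then $\varphi$ is entire and 2-Lipschitz on $\mathbb R$, with
$$\varphi(0)=0,\qquad0\le|x|-\varphi(x)\le2/t_*,\qquad|\varphi_n|\le t_*^{n-1}/n!.$$
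Fix $\gamma\in(g,1)$, and let $\psi_0>0$ be the exponent that Lemma A.2 gives for it. In Lemma A.5, $M_0\le C_1/k$, so $K\le C\exp(C_1t_*/k)$.

Take $t_*=\psi_0k\log N/(2C_1)$. There are at most $kN$ links, so
$$\|\mathcal X_\gamma F-(\bar\rho_1-\bar\rho_2)\|_2\le CN^{-\psi_0/2}+2k/t_*\le C'/\log N.$$
Combining this with Theorem 3.2 estimates $\bar\rho_1$ and $\bar\rho_2$ at the same rate.

*Lower bound: the networks.* Put $n=\lfloor k/4\rfloor$ and $w=g/k$. A component has three layers of $2n$ units, indexed by $i$, $u$ and $j$. Given signs $s_u$ and shocks $e=x+\varepsilon$ as before, let
$$y_j=e_j,\qquad y_u=e_u+ws_u\sum_je_j,\qquad y_i=e_i+w\sum_ue_u.$$
Only unit $u$'s data depend on $s_u$. With $Z=\frac12\sum_us_u$, the structural equations are
$$y_u=e_u+ws_u\sum_jy_j,\qquad y_i=e_i+w\sum_uy_u-2w^2Z\sum_jy_j.$$
Use $\lfloor N/(6n)\rfloor$ such components and isolate the other units. The network lies in $\mathcal A_k^\circ$. The total weight of a component is affine in $Z$. Its total absolute weight is $8n^2w+8n^2w^2|Z|$, where $nw\ge g/8$.

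*The priors.* Put $u_0=(1+p)/2$, and let $X_t\sim\operatorname{Bin}(n,\sin^2(t/2))$. Define the even sequence $\nu$ by
$$\Gamma(t)=\mathrm E(X_t/n-u_0)_+=\sum_{z=-n}^n\nu_z\cos zt.$$
It has three properties.

- $\Gamma$ vanishes at zero to order greater than $2nu_0$. So $\nu$ annihilates all polynomials of degree at most $2nu_0$.
- A Bernstein polynomial of a 1-Lipschitz function is 1-Lipschitz, so $|\Gamma'|\le1/2$. Also $|\Gamma|\le1$. Parseval's identity and Cauchy–Schwarz then give $\sum_z|\nu_z|\le2$.
- By (11) and Jensen's inequality,
$$-\sum_z\nu_z|z|=\frac2\pi\int_0^\infty\frac{\Gamma(t)}{t^2}\,dt\ge\frac2\pi\int_0^\infty\frac{(\sin^2(t/2)-u_0)_+}{t^2}\,dt=:c_p>0.$$

Normalise the positive and negative parts of $\nu$ to obtain two laws for $Z$. Both have mean zero, and their means of $|Z|$ differ by at least $c_p$. Given $Z$, arrange the signs uniformly. Do this independently across components.

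*Comparison.* The probability that $d$ specified signs take specified values is a polynomial of degree $d$ in $Z$. So, given $S$, the two laws of the data agree unless some middle layer has more than $2nu_0$ sampled units. By Hoeffding's inequality and $n\ge k/8$, this has probability at most
$$\frac N{6n}e^{-nq^2}\le\frac1{6n}.$$
The prior means of each of $\bar\rho_1$ and $\bar\rho_2$ differ by at least $c/k$. The prior standard deviations are $O(\sqrt{k/N})$. Lemma A.6 completes the proof. ∎

**Proof of Proposition 4.1.** Put $n=\lfloor1/a\rfloor+1\ge2$ and $c=g/4$. Form $\lfloor N/(2n)\rfloor$ rings of $n$ pairs $(u,\pm)$, $u\in\mathbb Z_n$, and isolate the remaining units. Given signs $s_u$ and shocks $e$ as before, let
$$y_{u,\pm}=e_{u,\pm}\pm\tfrac c2s_u(e_{u+1,+}-e_{u+1,-}).$$
Put $\vartheta=(-c)^n\prod_us_u$. The sum within each pair is the same for $y$ and $e$. Inverting the differences around the ring gives
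$$(2-\vartheta)y_{u,\pm}=2(1-\vartheta)e_{u,\pm}+\vartheta y_{u,\mp}\mp\sum_{d=1}^{n-1}(-c)^ds_u\cdots s_{u+d-1}(y_{u+d,+}-y_{u+d,-}).$$

Let $\Sigma=c+\dots+c^{n-1}$. Each row and column of a ring has $2n-1=k$ links, with absolute sum $(2\Sigma+c^n)/(2-\vartheta)<g$. The slope and the disturbance standard deviation both equal $2(1-\vartheta)/(2-\vartheta)\in[0.9,1.1]$. So Assumptions 1 and 2 hold. Every row of the ring has intensities
$$\frac{\Sigma+\max(\vartheta,0)}{2-\vartheta}\qquad\text{and}\qquad\frac{-\Sigma+\min(\vartheta,0)}{2-\vartheta}.$$
Both change by a fixed nonzero amount when $\vartheta$ changes sign.

Under one prior, draw the signs of each ring independently and uniformly subject to $\prod_us_u=1$. Under the other, impose $\prod_us_u=-1$. Each prior has common, non-random intensities.

Any $n-1$ signs of a ring are independent and uniform under both priors, and the data of pair $u$ involve only $s_u$. So, given $S$, the two laws agree unless every pair of some ring has a sampled member. That event has probability at most $N(2p)^n\to0$, because $an>1$. Lemma A.6 applies. ∎
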